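# Multi-period star inequalities and compact extended formulations for the lot-sizing and scheduling problem with sequence-dependent setups

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Lee (2023) gave sufficient conditions for their S-STAR and U-STAR inequalities to define facets of the single-period lot-sizing and scheduling polyhedron with sequence-dependent setups. Each of their facets is *anchored*: for every item, it is tight at some plan that uses this item alone. We characterize all anchored facets of the full multi-period problem with setup carryover and backlogging, for arbitrary capacities, demands and lot-size bounds. Apart from nonnegativity constraints, they are given by one formula, whose coefficients are optimal values of plans with at most one setup. In a closed-form subfamily, an inequality defines a facet exactly when an associated graph is connected. For one period, this subfamily and nonnegativity give all anchored facets, and one minimum cut separates the subfamily. For $I$ items and $T$ periods, an extended formulation of size $O(I^3T^3)$ implies every anchored inequality. Its linear programming bound is never below the S-STAR and U-STAR bounds, and can exceed them by an arbitrarily large factor. If tightness is waived for two items, then on some instances no extended formulation of polynomial size implies the resulting class.

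*Keywords:* Production, Lot-sizing and scheduling problem, Sequence-dependent setup, Facet, Extended formulation

## 1. Introduction

### 1.1. Problem description

In the *lot-sizing and scheduling problem with sequence-dependent setups* (LSP-SQ), one machine produces $I$ items over $T$ periods. A change of item costs money and machine time, both depending on the two items involved. A plan must therefore fix the order of the lots as well as their sizes. We study the big bucket model, in which a period may contain many setups and its last item is carried over to the next period.

Lee and Lee (2023) analyzed one period of this model. They introduced the S-STAR and U-STAR inequalities, gave sufficient facet conditions and polynomial separation algorithms, and obtained the S-STAR inequalities by projecting a time-flow formulation. These inequalities contain neither demands nor inventory variables, and they do not link periods.

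All facets found by Lee and Lee have a common property: for each item, they are tight at a plan in which the machine stays set up for that item. We call such inequalities *anchored*, and we determine this whole class for the multi-period problem. Our contributions are the following.

1. Every anchored facet is a nonnegativity constraint or belongs to a new family, the V-STAR inequalities. We give a necessary and sufficient facet condition for this family (Propositions 3.1–3.3).
2. For a closed-form subfamily, the B-STAR inequalities, the condition is connectivity of a graph (Proposition 3.4). This determines exactly when a U-STAR inequality defines a facet, for every $T$. On suitable instances it gives $2^{(I-1)T}$ facets, whereas there are fewer than $T2^{I+1}$ S-STAR and U-STAR inequalities.
3. For $T=1$, the B-STAR inequalities and nonnegativity imply all anchored inequalities. The B-STAR inequalities are then separated by one minimum cut, and they are the projection of a system of size $O(I^2)$ (Propositions 3.6, 3.7 and 4.3).
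4. For every $T$, a formulation of size $O(I^3T^3)$ implies all anchored inequalities and all S-STAR inequalities (Proposition 4.1). The gain in the linear programming (LP) bound can be an arbitrarily large factor (Proposition 5.1). Polynomial size is impossible in general if two items are exempt from the tightness requirement (Proposition 5.2).

### 1.2. Literature review

The closest work is Lee and Lee (2023). Their S-STAR inequalities are related to the multistar inequalities of vehicle routing (Gouveia, 1995; Letchford et al., 2002). Avella et al. (2018) derived single-period cuts for inventory routing. Without sequence dependence, one-period and two-period lot-sizing relaxations were studied by Miller et al. (2003) and Doostmohammadi and Akartunalı (2018). Gicquel and Minoux (2014) gave multi-item inequalities for a discrete small bucket model with sequence-dependent costs.

For a single item, inequalities spanning several periods go back to Barany et al. (1984). Start-up variables were treated by van Hoesel et al. (1994) and, with capacities, by Constantino (1996). We claim no novelty for special cases of our inequalities that reduce to known single-item ones.

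Several of our tools are classical. Taking coefficients from a submodular value function is the idea of Wolsey (1989), developed for paths by Atamtürk et al. (2017). Lemma 2.3 is an instance of the principle that parallel arcs of a network are substitutes (Gale and Politof, 1981), and we prove it by a lattice argument in the style of Topkis (1978). Proposition 3.6 uses the greedy argument of Edmonds (1970), and Section 4.1 uses scaled copies of variables as in Balas (1998). The new step is to compare an arbitrary multi-item plan with the plans that have one setup in the entire horizon. We know of no earlier characterization of the anchored facets of LSP-SQ, nor of a compact formulation shown to imply them.

### 1.3. Mathematical formulation of LSP-SQ

Let $\mathcal I=\{1,\dots,I\}$ with $I\ge2$, and let $\mathcal T=\{1,\dots,T\}$. A fictitious item $0$ marks the two ends of each period, and $\mathcal I_0=\mathcal I\cup\{0\}$. Let $\mathcal A$ be the set of ordered pairs of distinct items of $\mathcal I$. For $S\subseteq\mathcal I$, let $E(S)$ be the set of arcs inside $S$, and let $\delta^-(S)$ be the set of arcs from $\mathcal I_0\setminus S$ to $S$. We write $[r]^+=\max\{r,0\}$.

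Quantities are measured in machine time. The data are capacities $K_t>0$, demands $d_{it}\ge0$, lot-size bounds $0<u_{it}\le K_t$ and setup times $0<st_{ijt}\le K_t$. We put $D_{it}=\sum_{\tau\le t}d_{i\tau}$ and $\mathbf K=(K_1,\dots,K_T)$.

The variables $x_{it}$, $s_{it}$ and $b_{it}$ are production, inventory and backlog. The variable $y_{it}$ indicates that $i$ appears in period $t$, and $z_{ijt}$ indicates that $j$ directly follows $i$ in that period. With unit costs $hc$, $bc$, $pc$ and $sc$, the problem is to minimize
$$\sum_{i,t}(hc_{it}s_{it}+bc_{it}b_{it}+pc_{it}x_{it})+\sum_{(i,j)\in\mathcal A,\,t}sc_{ijt}z_{ijt}\tag{1a}$$
subject to the following constraints, for all $i\in\mathcal I$ and $t\in\mathcal T$:
$$s_{it}-b_{it}=\sum_{\tau\le t}x_{i\tau}-D_{it},\tag{1b}$$
$$\sum_{j\in\mathcal I}x_{jt}+\sum_{(j,k)\in\mathcal A}st_{jkt}z_{jkt}\le K_t,\tag{1c}$$
$$x_{it}\le u_{it}y_{it},\tag{1d}$$
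$$\sum_{j\in\mathcal I}z_{0j1}=1,\qquad z_{i0t}=z_{0,i,t+1}\quad(t<T),\tag{1e}$$
$$\sum_{j\in\mathcal I_0\setminus\{i\}}z_{jit}=\sum_{j\in\mathcal I_0\setminus\{i\}}z_{ijt}=y_{it},\tag{1f}$$
$$\sum_{(j,k)\in\delta^-(S)}z_{jkt}\ge y_{it}\quad(i\in S\subseteq\mathcal I),\tag{1g}$$
$$\mathbf x,\mathbf s,\mathbf b\ge0,\qquad \mathbf y,\mathbf z\text{ binary}.\tag{1h}$$

Let $\mathcal X$ be the solution set. For $T=1$ it is the single-period set of Lee and Lee. For a nonempty $S\subseteq\mathcal I$, their S-STAR and U-STAR inequalities are, respectively,
$$\sum_{i\in S}x_{it}+\sum_{(i,j)\in\mathcal A:\ \{i,j\}\cap S\ne\emptyset}st_{ijt}z_{ijt}\le K_t\sum_{(i,j)\in\delta^-(S)}z_{ijt},\tag{2}$$
$$\sum_{i\in S}x_{it}\le\sum_{i\in S}u_{it}y_{it}-\sum_{(i,j)\in E(S)}[u_{it}+u_{jt}+st_{ijt}-K_t]^+z_{ijt}.\tag{3}$$

Section 2 introduces the plans with at most one setup. Section 3 derives the inequalities, and Section 4 the formulations. Section 5 examines their strength and limits, and Section 6 concludes. The longer proofs are in Appendix A.

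## 2. Single-setup Substructure

A *setup* is a triple $a=(i,j,t)$ with $(i,j)\in\mathcal A$ and $t\in\mathcal T$. A production sequence is *simple* if it has at most one setup in the whole horizon. There are two kinds:

- $[i]$, in which the machine is always set up for $i$;
- $[i,j,t]$, in which it starts with $i$, changes to $j$ in period $t$, and then stays with $j$.

Let $\Sigma$ be the set of simple sequences. For $\sigma\in\Sigma$, let $\mathcal X_\sigma$ be the polyhedron of vectors $(\mathbf x,\mathbf s)$ that are feasible with sequence $\sigma$. It contains the origin. Here and below, $\mathbf b$ and $\mathbf y$ are determined by (1b) and (1f).

### 2.1. Basic polyhedral properties

The set $\mathcal X$ is a finite union of polyhedra with the common recession cone $\{\mathbf x=0,\ \mathbf s\ge0,\ \mathbf z=0\}$. Hence $conv(\mathcal X)$ is a polyhedron. Define
$$\nu_{[i,j,t]}=z_{ijt},\qquad \nu_{[i]}=z_{0i1}-\sum_{j\in\mathcal I\setminus\{i\}}\sum_{t\in\mathcal T}z_{ijt}.$$
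These numbers sum to one, and $\boldsymbol\nu$ is the $\sigma$-th unit vector when the sequence is $\sigma$. For other sequences, $\nu_{[i]}$ may be negative.

**Proposition 2.1.** *Modulo the equations of (1), every linear inequality can be written uniquely as*
$$\varphi(\mathbf x,\mathbf s)\le\sum_{\sigma\in\Sigma}c_\sigma\nu_\sigma,\qquad \varphi(\mathbf x,\mathbf s)=\sum_{i,t}(\alpha_{it}x_{it}-\beta_{it}s_{it}).\tag{4}$$
*The dimension of $conv(\mathcal X)$ is $2IT+TI(I-1)+I-1$.*

*Proof.* The vector $\boldsymbol\nu$ determines the setup variables and all $z_{0i1}$. By (1e) and (1f), it then determines $\mathbf z$ and $\mathbf y$ linearly. Constants can be absorbed using $\sum_\sigma\nu_\sigma=1$. This gives the form (4).

Suppose that $\varphi=\sum_\sigma c_\sigma\nu_\sigma$ throughout $\mathcal X$. In $\mathcal X_{[i]}$, the variables $(\mathbf x_i,\mathbf s)$ range over a full-dimensional set and all other production is zero. Applying this to each $i$ gives $\varphi=0$. Since every $\mathcal X_\sigma$ is nonempty, also $\mathbf c=0$. Uniqueness and the dimension $2IT+|\Sigma|-1$ follow. □

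Consequently, a nonzero valid inequality (4) defines a facet if and only if every equation of the same form that holds on its face is a multiple of it.

**Definition 2.2.** A valid inequality for $\mathcal X$ is *anchored* if, for every $i\in\mathcal I$, it is tight at some solution with sequence $[i]$.

Inequality (3) is anchored, as one sees by producing $u_{it}$ in sequence $[i]$. So is (2) when $u_{it}=K_t$ for $i\in S$. These two cases include all the facets identified by Lee and Lee.

### 2.2. Value functions

Call $\varphi$ *admissible* if $\boldsymbol\beta\ge0$. This is equivalent to $\varphi$ being bounded above on $\mathcal X$, or on any one $\mathcal X_\sigma$. For admissible $\varphi$, put
$$v_\sigma=v_\sigma(\varphi)=\max\{\varphi(\mathbf x,\mathbf s):(\mathbf x,\mathbf s)\in\mathcal X_\sigma\}.$$
Let $\varphi_i$ be the part of $\varphi$ that concerns item $i$. The value of giving this item the machine times $\mathbf c\in\mathbb R^T_+$ is
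$$V_i(\mathbf c)=\max\Big\{\varphi_i(\mathbf x_i,\mathbf s_i):\ 0\le x_{it}\le\min\{c_t,u_{it}\},\ \ s_{it}\ge\Big[\sum_{\tau\le t}x_{i\tau}-D_{it}\Big]^+\ \ \forall t\Big\}.$$

**Lemma 2.3.** *The function $V_i$ is concave and nondecreasing, and $V_i(\mathbf 0)=0$. If $\mathbf 0\le\mathbf L\le\mathbf R\le\mathbf K$, then*
$$V_i(\mathbf R-\mathbf L)\le V_i(\mathbf R)+V_i(\mathbf K-\mathbf L)-V_i(\mathbf K).\tag{5}$$

*Proof.* See Appendix A. □

For $0\le\xi\le K_t$, the machine time that has elapsed at instant $\xi$ of period $t$ is recorded by
$$\kappa(t,\xi)=(K_1,\dots,K_{t-1},\xi,0,\dots,0).$$
An item that is never set up contributes $V_i(\mathbf 0)=0$. Therefore $v_{[i]}=V_i(\mathbf K)$ and
$$v_{[i,j,t]}=\max_{0\le\xi\le K_t-st_{ijt}}\Big\{V_i\big(\kappa(t,\xi)\big)+V_j\big(\mathbf K-\kappa(t,\xi+st_{ijt})\big)\Big\}.\tag{6}$$

## 3. New Valid Inequalities

### 3.1. V-STAR inequality

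The *V-STAR inequality* (V for value) of an admissible $\varphi$ is $\varphi\le\sum_\sigma v_\sigma\nu_\sigma$, that is,
$$\varphi(\mathbf x,\mathbf s)\le\sum_{i\in\mathcal I}v_{[i]}z_{0i1}+\sum_{(i,j)\in\mathcal A}\sum_{t\in\mathcal T}\big(v_{[i,j,t]}-v_{[i]}\big)z_{ijt}.\tag{7}$$
The right-hand side starts from the value of keeping the first item forever. Each setup then adds the gain it would bring if it were the only setup. By construction, (7) is tight somewhere on every simple sequence. We now show that it holds on all other sequences too.

**Proposition 3.1.** *For every admissible $\varphi$, inequality (7) is valid for $\mathcal X$.*

*Proof.* Take a solution. In each period, carry out its lots and setups in order from the start of the period. Let the setups be $(i_{k-1},i_k,t_k)$, $k=1,\dots,n$, in chronological order, and let the $k$-th begin at instant $\xi_k$. They divide the horizon into *campaigns* $0,\dots,n$, where campaign $k$ belongs to item $i_k$. Put $\mathbf L_0=\mathbf 0$, $\mathbf R_n=\mathbf K$ and
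$$\mathbf R_{k-1}=\kappa(t_k,\xi_k),\qquad \mathbf L_k=\kappa(t_k,\xi_k+st_{i_{k-1}i_kt_k})\qquad(k=1,\dots,n).$$
The production vector $\mathbf x^k$ of campaign $k$ is at most $\mathbf R_k-\mathbf L_k$ and at most $\mathbf u_{i_k}$.

Let $s^k_t=[\sum_{\tau\le t}x^k_\tau-D_{i_kt}]^+$. For $D\ge0$, the function $r\mapsto[r-D]^+$ is superadditive on $\mathbb R_+$. Hence $\sum_{k:i_k=i}\mathbf s^k\le\mathbf s_i$, while $\sum_{k:i_k=i}\mathbf x^k=\mathbf x_i$. Using $\boldsymbol\beta\ge0$ and then (5), we obtain
$$\varphi(\mathbf x,\mathbf s)\le\sum_{k=0}^nV_{i_k}(\mathbf R_k-\mathbf L_k)\le\sum_{k=0}^n\Big(V_{i_k}(\mathbf R_k)+V_{i_k}(\mathbf K-\mathbf L_k)-v_{[i_k]}\Big).$$
By (6), $V_{i_{k-1}}(\mathbf R_{k-1})+V_{i_k}(\mathbf K-\mathbf L_k)\le v_{[i_{k-1},i_k,t_k]}$. The two unpaired terms are $V_{i_0}(\mathbf K-\mathbf L_0)=v_{[i_0]}$ and $V_{i_n}(\mathbf R_n)=v_{[i_n]}$. Thus
$$\varphi(\mathbf x,\mathbf s)\le v_{[i_0]}+\sum_{k=1}^n\big(v_{[i_{k-1},i_k,t_k]}-v_{[i_{k-1}]}\big),$$
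which is (7). □

Let $F_\sigma$ be the face of $\mathcal X_\sigma$ on which $\varphi$ is maximal.

**Proposition 3.2.** *Let $\varphi\ne0$ be admissible. Inequality (7) defines a facet of $conv(\mathcal X)$ if and only if every linear function $\psi(\mathbf x,\mathbf s)$ that is constant on each $F_\sigma$, $\sigma\in\Sigma$, is a multiple of $\varphi$. Equivalently, $\varphi$ is a facet normal of the Minkowski sum $\sum_{\sigma\in\Sigma}\mathcal X_\sigma$.*

*Proof.* See Appendix A. □

**Proposition 3.3.**

*(a) Every anchored inequality is the sum of a V-STAR inequality and nonnegative multiples of the constraints $z_{ijt}\ge0$, $(i,j)\in\mathcal A$. In particular, every anchored facet is defined by one of these constraints or by a V-STAR inequality.*

*(b) A point that satisfies the equations of (1) and $\boldsymbol\nu\ge0$ belongs to $conv(\mathcal X)$ if and only if it satisfies all V-STAR inequalities.*

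*Proof.* (a) Write the inequality as in (4). Validity forces $\varphi$ to be admissible and $c_\sigma\ge v_\sigma$ for all $\sigma$. Being anchored forces $c_{[i]}=v_{[i]}$ for all $i$. So the right-hand side exceeds that of (7) by $\sum(c_{[i,j,t]}-v_{[i,j,t]})z_{ijt}$. If one of these coefficients is positive, the face lies in the proper face $z_{ijt}=0$. Otherwise the inequality is (7).

(b) Necessity is Proposition 3.1. Conversely, the maximum of $\varphi$ over the polyhedron $\sum_{\sigma:\nu_\sigma>0}\nu_\sigma\mathcal X_\sigma$ is $\sum_\sigma\nu_\sigma v_\sigma$ when $\varphi$ is admissible, and is infinite otherwise. So $(\mathbf x,\mathbf s)$ lies in this polyhedron. The point is therefore a convex combination of solutions with simple sequences. □

Part (b) describes $conv(\mathcal X)$ completely over the simplex spanned by the simple sequences. This simplex has full dimension in the space of sequence vectors.

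### 3.2. B-STAR inequality

We next choose $\varphi$ so that the coefficients and the facet condition become explicit. A *block* $B$ of item $i$ has a set of periods $U_B$, a linear function $m_B$ and a *level* $h_B$. There are two kinds.

| Kind | $U_B$ | $m_B$ | $h_B$ | Defined when |
|---|---|---|---|---|
| production block | $\{t\}$ | $x_{it}$ | $u_{it}$ | always |
| demand block | $\{1,\dots,l\}$ | $\sum_{t\le l}x_{it}-s_{il}$ | $D_{il}$ | $0<D_{il}<\sum_{t\le l}u_{it}$ |

For a demand block, $m_B=D_{il}-b_{il}$ is the demand met by the end of period $l$. A *selection* $\mathcal B$ is a nonempty set of blocks in which the blocks of any one item have disjoint period sets.

Given $\mathcal B$, let $\mathbf p_i$ and $\mathbf q_i$ be the earliest and the latest way to produce the selected levels of item $i$. That is, if $t\in U_B$ for a selected block $B$ of $i$, then
$$p_{it}=\min\Big\{u_{it},\Big[h_B-\sum_{\tau\in U_B,\,\tau<t}u_{i\tau}\Big]^+\Big\},\qquad q_{it}=\min\Big\{u_{it},\Big[h_B-\sum_{\tau\in U_B,\,\tau>t}u_{i\tau}\Big]^+\Big\}.$$
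Otherwise $p_{it}=q_{it}=0$. Put
$$h_i=\sum_tp_{it}=\sum_tq_{it},\qquad e_{ijt}=[p_{it}+q_{jt}+st_{ijt}-K_t]^+.$$
The *B-STAR inequality* (B for block) is
$$\sum_{B\in\mathcal B}m_B\le\sum_{i\in\mathcal I}h_iz_{0i1}+\sum_{(i,j)\in\mathcal A}\sum_{t\in\mathcal T}\Big(\sum_{\tau\ge t}q_{j\tau}-\sum_{\tau>t}p_{i\tau}-e_{ijt}\Big)z_{ijt}.\tag{8}$$

The *conflict graph* of $\mathcal B$ is an undirected graph on the selected blocks. Every setup $(i,j,t)$ with
$$p_{it}>0,\qquad q_{jt}>0,\qquad 0<K_t-st_{ijt}<p_{it}+q_{jt}\tag{9}$$
creates an edge between the block of $i$ and the block of $j$ that contain $t$. These two blocks compete for the time that the setup leaves in period $t$.

**Proposition 3.4.** *Inequality (8) is the V-STAR inequality of $\varphi=\sum_{B\in\mathcal B}m_B$. It is the sum of the B-STAR inequalities of the components of its conflict graph. It defines a facet of $conv(\mathcal X)$ if and only if this graph is connected.*

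*Proof.* See Appendix A. □

Suppose that all selected blocks have $U_B=\{t\}$. The coefficient of $z_{ij\tau}$ in (8) is then $h_j-h_i$ for $\tau<t$, and zero for $\tau>t$. By (1e) and (1f), the inequality becomes
$$\sum_{B\in\mathcal B}m_B\le\sum_{i\in\mathcal I}h_iy_{it}-\sum_{(i,j)\in\mathcal A}[h_i+h_j+st_{ijt}-K_t]^+z_{ijt}.\tag{10}$$
Now select the production blocks of the items of $S$ in period $t$. Then (10) is (3), strengthened on the arcs between $S$ and $\mathcal I\setminus S$. If $u_{it}=K_t$ for $i\in S$, it is exactly (2).

**Corollary 3.5.** *Let $T$ be arbitrary, $t\in\mathcal T$ and $\emptyset\ne S\subseteq\mathcal I$. Let $G$ be the graph on $S$ that has an edge $\{i,j\}$ for each $(i,j)\in E(S)$ with $0<K_t-st_{ijt}<u_{it}+u_{jt}$.*

*(a) If $u_{it}=K_t$ for $i\in S$, the S-STAR inequality defines a facet of $conv(\mathcal X)$ if and only if $G$ is connected.*

*(b) The U-STAR inequality defines a facet of $conv(\mathcal X)$ if and only if $G$ is connected and $u_{it}+\max\{st_{ijt},st_{jit}\}\le K_t$ for all $i\in S$ and $j\in\mathcal I\setminus S$.*

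*Proof.* In (a), and in (b) when the last condition holds, the inequality is (10) and Proposition 3.4 applies. If that condition fails, (3) is the sum of (10) and a nonzero nonnegative combination of constraints $z_{ijt}\ge0$. The two summands are not proportional, so (3) does not define a facet. □

Lee and Lee treat $T=1$. In (a) they require the bound of every item to equal the capacity, and in (b) they require a conflict on every arc of $E(S)$. The corollary shows that a spanning tree of conflicts suffices. It also shows that their statements need an exception in the boundary case where setups of length exactly $K_t$ disconnect $G$.

The family contains many further facets. Assume that $u_{it}=K_t$ and $st_{ijt}<K_t$ throughout.

- Let $T=1$ and $0<d_{i1}<K_1$ for all $i$. A production block is adjacent to every other selected block. This gives $3^I-2^I$ facets, of which $2^I-1$ are S-STAR inequalities.
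- Let $T$ be arbitrary and $\frac12\sum_tK_t\le D_{1T}<\sum_tK_t$. Select the demand block of item 1 with $l=T$. Then $p_{1t}+q_{1t}>0$ for every $t$, so this block is adjacent to any production block of any other item. This gives $2^{(I-1)T}$ facets.

These facets are distinct by Proposition 2.1. For one period, the list of anchored facets is now complete.

**Proposition 3.6.** *Let $T=1$. Every anchored inequality is implied by the equations of (1), the constraints $\mathbf x,\mathbf s,\mathbf b,\mathbf z\ge0$, and the B-STAR inequalities with connected conflict graph. Hence every anchored facet is defined by one of these inequalities.*

*Proof.* See Appendix A. □

#### 3.2.1. Separation of B-STAR inequality

We omit the period index when $T=1$. Separation for general $T$ is treated in Corollary 4.2.

**Proposition 3.7.** *Let $T=1$. Given a point that satisfies the equations of (1) and $\bar{\mathbf z}\ge0$, one minimum cut computation on at most $2I+2$ nodes finds a most violated B-STAR inequality, if a violated one exists.*

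*Proof.* Item $i$ has at most two blocks. Let $0=h_i^0<h_i^1<h_i^2$ be its possible levels, omitting the last if there is only one block. Encode the choice by binary variables $r_i^1\ge r_i^2$, where $r_i^k=1$ means $h_i\ge h_i^k$.

The terms $\bar m_B-h_i\bar y_i$ in the violation of (10) are linear in $\mathbf r$. For an arc $(i,j)$, put $g(h)=[h+st_{ij}-K]^+$. Then $g(h_i+h_j)$ is a linear function of $\mathbf r$ plus
$$\sum_{k,l\ge1}\Big(g(h_i^k+h_j^l)-g(h_i^{k-1}+h_j^l)-g(h_i^k+h_j^{l-1})+g(h_i^{k-1}+h_j^{l-1})\Big)r_i^kr_j^l.$$
These coefficients are nonnegative because $g$ is convex. The condition $r_i^1\ge r_i^2$ is enforced by subtracting a large multiple of $r_i^2(1-r_i^1)$, which also adds a nonnegative quadratic coefficient.

We must therefore maximize a quadratic function of at most $2I$ binary variables with nonnegative quadratic coefficients. This is a minimum cut problem with one node per variable, a source and a sink (Picard and Ratliff, 1975). □

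By Proposition 3.4, some component of a violated selection gives a violated facet.

## 4. Extended Formulations

### 4.1. Campaign formulation

An *entry* of item $i$ is a setup $(j,i,t)$ or the triple $(0,i,1)$. An *exit* of $i$ is a setup $(i,j,t)$ or the triple $(i,0,T)$. A *potential campaign* $C$ consists of an item $i(C)$, an entry $in(C)$ and an exit $out(C)$ of that item, whose periods satisfy $t_C^-\le t_C^+$.

For each $C$ we introduce a weight $\lambda_C\ge0$, start and end instants $w_C^-$ and $w_C^+$, and vectors $\mathbf x^C,\mathbf s^C\in\mathbb R_+^T$. We use the linear expressions
$$\mathbf L^C=(\lambda_CK_1,\dots,\lambda_CK_{t_C^--1},w_C^-,0,\dots,0),\qquad \mathbf R^C=(\lambda_CK_1,\dots,\lambda_CK_{t_C^+-1},w_C^+,0,\dots,0).$$
The constraints are
$$\sum_{C:\,in(C)=a}\lambda_C=z_a\ \text{ for each entry }a,\qquad \sum_{C:\,out(C)=a}\lambda_C=z_a\ \text{ for each exit }a,\tag{11a}$$
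$$\sum_{C:\,out(C)=a}w_C^++st_az_a=\sum_{C:\,in(C)=a}w_C^-\ \text{ for each setup }a,\tag{11b}$$
$$0\le w_C^-\le K_{t_C^-}\lambda_C,\qquad 0\le w_C^+\le K_{t_C^+}\lambda_C\qquad\forall C,\tag{11c}$$
$$\mathbf x^C\le\mathbf R^C-\mathbf L^C,\qquad \mathbf x^C\le\lambda_C\mathbf u_{i(C)},\qquad s_t^C\ge\sum_{\tau\le t}x_\tau^C-D_{i(C)t}\lambda_C\qquad\forall C,t,\tag{11d}$$
$$\mathbf x_i=\sum_{C:\,i(C)=i}\mathbf x^C,\qquad \mathbf s_i\ge\sum_{C:\,i(C)=i}\mathbf s^C\qquad\forall i.\tag{11e}$$
Let (CF) be model (1) with (1g) replaced by (11). There are $O(I^3T^2)$ potential campaigns, so (CF) has $O(I^3T^3)$ variables and constraints.

**Proposition 4.1.** *The solution set of (CF) projects onto $\mathcal X$. Its LP relaxation implies every anchored inequality, and every S-STAR and U-STAR inequality of every period.*

*Proof.* A point of $\mathcal X$ extends to (11) by giving weight one to the campaigns in the proof of Proposition 3.1, with the instants and vectors defined there.

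Now take a point of the LP relaxation and an admissible $\varphi$. By (11e),
$$\varphi(\mathbf x,\mathbf s)\le\sum_C\varphi_{i(C)}(\mathbf x^C,\mathbf s^C).$$
If $\lambda_C=0$, then $\mathbf x^C=0$ and $w_C^\pm=0$, and the corresponding term is nonpositive. If $\lambda_C>0$, then $\mathbf 0\le\mathbf L^C\le\mathbf R^C\le\lambda_C\mathbf K$. With $i=i(C)$, constraints (11d) and inequality (5) give
$$\varphi_i(\mathbf x^C,\mathbf s^C)\le\lambda_CV_i(\mathbf R^C/\lambda_C)+\lambda_CV_i(\mathbf K-\mathbf L^C/\lambda_C)-\lambda_Cv_{[i]}.$$
Charge the first term on the right to $out(C)$ and the second to $in(C)$.

Consider a setup $a=(i,j,t)$ with $z_a>0$, and put $\xi=\sum_{C:\,out(C)=a}w_C^+/z_a$. By (11a)–(11c), we have $0\le\xi\le K_t-st_a$ and
$$\sum_{C:\,out(C)=a}\mathbf R^C=z_a\kappa(t,\xi),\qquad\sum_{C:\,in(C)=a}\mathbf L^C=z_a\kappa(t,\xi+st_a).$$
By concavity and (6), the charge to $a$ is at most $z_av_{[i,j,t]}$. Setups with $z_a=0$ receive no charge. By monotonicity, the charges to $(0,i,1)$ and $(i,0,T)$ total at most $v_{[i]}(z_{0i1}+z_{i0T})$. By (11a), the terms $-\lambda_Cv_{[i]}$ of item $i$ sum to
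$$-v_{[i]}\Big(z_{i0T}+\sum_{j\in\mathcal I\setminus\{i\}}\sum_tz_{ijt}\Big).$$
Adding these bounds yields (7). Proposition 3.3(a) then gives all anchored inequalities, including (3).

Replacing each $u_{it}$ by $K_t$ only relaxes (CF), and (2) is anchored for the modified instance. So (2) holds for arbitrary $\mathbf u$. Finally, suppose that an integer $\mathbf z$ has a cycle avoiding item $0$, with node set $S$. Then the left-hand side of (2) is positive and its right-hand side is zero, a contradiction. Hence the integer solutions of (CF) satisfy (1g). □

**Corollary 4.2.** *For rational data and any $T$, there is a polynomial-time algorithm that, given a rational point, either certifies that it satisfies all anchored inequalities or returns a valid inequality for $\mathcal X$ that it violates.*

*Proof.* Test by linear programming whether the point extends to the LP relaxation of (CF). If it does, apply Proposition 4.1. Otherwise a Farkas certificate gives a violated inequality that is valid for the projection of this relaxation. □

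The returned inequality need not itself be anchored.

### 4.2. Time-flow formulation

For $T=1$, a smaller system gives exactly the B-STAR inequalities. It uses the time-flow variables $w_{ij}$, $(i,j)\in\mathcal A$, of Lee and Lee, which measure the time left when setup $(i,j)$ starts. We require
$$st_{ij}z_{ij}\le w_{ij}\le Kz_{ij}\qquad\forall(i,j)\in\mathcal A,\tag{12a}$$
and, for each item $i$ and each of its blocks $B$,
$$m_B\le h_By_i-\sum_{j\in\mathcal I\setminus\{i\}}\Big([w_{ij}-(K-h_B)z_{ij}]^++[(h_B+st_{ji})z_{ji}-w_{ji}]^+\Big).\tag{12b}$$
With one auxiliary variable per positive part, this is a linear system of size $O(I^2)$. If $u_i=K$, the constraint for the production block is the time-flow balance of their formulation (TF2), written as an inequality.

**Proposition 4.3.** *Let $T=1$. A point that satisfies the equations of (1) and $\mathbf z\ge0$ extends to a solution of (12) if and only if it satisfies all B-STAR inequalities.*

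*Proof.* See Appendix A. □

## 5. Strength and Limits of the Formulations

### 5.1. Comparison of LP bounds

By Proposition 4.1, the LP bound of (CF) is at least the bound obtained by replacing (1g) with all S-STAR and U-STAR inequalities. The next result shows that the difference can be large, and that three broad classes of cuts cannot make up for it.

**Proposition 5.1.** *For every $M\ge3$, there is an instance with $I=2$, $T=1$ and nonnegative costs in which the optimum and the LP bound of (CF) both equal $1$. On this instance, the LP bound of (1) is at most $1/M$ even after adding all valid inequalities that involve*

1. *only $(\mathbf x,\mathbf y,\mathbf z)$, or*
2. *only $(x_i,s_i,b_i,\mathbf y,\mathbf z)$ for one item $i$, or*
3. *only $(\mathbf x,\mathbf s,\mathbf b,\mathbf y)$.*

*Proof.* Let $K=u_1=u_2=M$, $d_1=d_2=1$, $st_{12}=M-1$ and $st_{21}=1$. Minimize $b_1+b_2+z_{21}$. For the two demand blocks, (10) reads
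$$(1-b_1)+(1-b_2)\le y_1+y_2-z_{12}=1+z_{21}.$$
So the LP bound of (CF) is at least $1$. Producing one unit in sequence $[1]$ attains this value.

Consider the point with $\nu_{[1]}=\nu_{[2]}=1/(2M)$, $z_{12}=1-1/M$, $z_{21}=0$ and
$$x_i=y_i=1-\frac1{2M},\qquad s_i=0,\qquad b_i=\frac1{2M}\qquad(i=1,2).$$
Its cost is $1/M$. For each class, the following solutions, combined with the weights $\boldsymbol\nu$, agree with this point on the variables of that class.

1. Produce $M$ units in sequences $[1]$ and $[2]$, and half a unit of each item in $[1,2]$.
2. Produce one unit of item $i$ whenever it is set up, and nothing else.
3. Use $[2,1]$ in place of $[1,2]$, and produce one unit of every item that is set up.

Hence the point satisfies every inequality of the three classes, and every constraint of the LP relaxation of (1). □

In all the formulations of Lee and Lee, $\mathbf s$ and $\mathbf b$ are constrained only by the balance equations and nonnegativity. By the first construction, all their LP bounds are at most $1/M$ on this instance. This includes the pattern-based bound that they use as a benchmark.

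### 5.2. A lower bound beyond anchored inequalities

The *extension complexity* of a polyhedron is the least number of inequalities in a linear system that projects onto it. Proposition 4.1 cannot be extended to inequalities that are anchored at all but two items.

**Proposition 5.2.** *Fix $I\ge2$. For infinitely many $T$, there is an instance with the following property. Let $Q\supseteq\mathcal X$ be a polyhedron that satisfies the equations of (1) and every valid inequality that is tight somewhere on each sequence $[i]$, $i\ge3$. Then $Q$ has extension complexity $2^{\Omega(\sqrt T)}$.*

*Proof.* See Appendix A. □

## 6. Conclusion

The facets of Lee and Lee belong to a larger class, the anchored facets, which is determined by the plans with at most one setup. We characterized this class for the multi-period problem and gave a formulation of polynomial size that implies it. For one period, we obtained an explicit list, a minimum cut separation algorithm and a formulation of quadratic size.

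Several questions remain. We do not know whether a compact formulation exists when exactly one item is exempt from the tightness requirement. We have not characterized the S-STAR facets with $u_{it}<K_t$ for some $i\in S$, which are not anchored. We also do not claim that the LP relaxation of (CF) implies (1g), which can be kept as cutting planes. Finally, our results are theoretical, and the performance of the new inequalities in branch-and-cut has yet to be tested.

## Appendix A. Proof of Propositions

*Proof of Lemma 2.3.* We drop the item index. Since $D_t\ge0$ and $\boldsymbol\beta\ge0$, we have $V(\mathbf 0)=0$. Let
$$\Pi=\{\boldsymbol\pi:\ \pi_{T+1}=0,\ \ 0\le\pi_t-\pi_{t+1}\le\beta_t\ \ \forall t\}.$$
Summation by parts gives
$$-\sum_t\beta_t\Big[\sum_{\tau\le t}x_\tau-D_t\Big]^+=\min_{\boldsymbol\pi\in\Pi}\sum_t\pi_t(d_t-x_t).$$
Exchanging maximum and minimum by LP duality, we obtain
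$$V(\mathbf c)=\min_{\boldsymbol\pi\in\Pi}\sum_t\Big(d_t\pi_t+\min\{c_t,u_t\}\,[\alpha_t-\pi_t]^+\Big).$$
This is a minimum of concave nondecreasing functions of $\mathbf c$, so it is concave and nondecreasing.

Let $\boldsymbol\pi^1$ and $\boldsymbol\pi^2$ be minimizers for $\mathbf R$ and $\mathbf K-\mathbf L$. The set $\Pi$ is defined by difference constraints, so it contains their componentwise minimum and maximum. Use the minimum to bound $V(\mathbf R-\mathbf L)$ and the maximum to bound $V(\mathbf K)$. The terms $d_t\pi_t$ have the same total as for $\boldsymbol\pi^1$ and $\boldsymbol\pi^2$.

For the other terms, fix $t$ and put $g_k=[\alpha_t-\pi_t^k]^+$. Let $\rho_0,\rho_1,\rho_2,\rho_3$ be the values of $\min\{\cdot,u_t\}$ at $R_t-L_t$, $R_t$, $K_t-L_t$ and $K_t$. Monotonicity gives $\rho_0\le\min\{\rho_1,\rho_2\}$, and concavity gives $\rho_0+\rho_3\le\rho_1+\rho_2$. Hence
$$\rho_0\max\{g_1,g_2\}+\rho_3\min\{g_1,g_2\}=(\rho_0+\rho_3)\min\{g_1,g_2\}+\rho_0|g_1-g_2|\le\rho_1g_1+\rho_2g_2.$$
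Summing over $t$ proves (5). □

*Proof of Proposition 3.2.* The face defined by (7) contains each $F_\sigma$, taken with sequence $\sigma$. Assume the stated condition, and let $\psi=\sum_\sigma c_\sigma\nu_\sigma$ hold on this face. Then $\psi=c_\sigma$ on $F_\sigma$ for every $\sigma$. So $\psi=\mu\varphi$ for some $\mu$, and $c_\sigma=\mu v_\sigma$. Thus (7) defines a facet.

Conversely, assume that (7) defines a facet, and let $\psi$ take the constant value $c_\sigma$ on each $F_\sigma$. If $\beta_{it}=0$, increasing $s_{it}$ is a recession direction of $F_\sigma$, so $\psi$ does not involve $s_{it}$. Hence $\varphi\pm\varepsilon\psi$ is admissible for small $\varepsilon>0$.

Each $\mathcal X_\sigma$ is pointed and has finitely many vertices. For small $\varepsilon$, the maximum of $\varphi\pm\varepsilon\psi$ over $\mathcal X_\sigma$ is therefore attained at a vertex of $F_\sigma$, and
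$$v_\sigma(\varphi\pm\varepsilon\psi)=v_\sigma(\varphi)\pm\varepsilon c_\sigma.$$
Both corresponding V-STAR inequalities are valid. Together they force $\psi=\sum_\sigma c_\sigma\nu_\sigma$ on the facet, so $\psi$ is a multiple of $\varphi$.

The last assertion follows because $\sum_\sigma\mathcal X_\sigma$ is full-dimensional and its face maximizing $\varphi$ is $\sum_\sigma F_\sigma$. □

*Proof of Proposition 3.4.* For $\varphi=\sum_Bm_B$ we have
$$V_i(\mathbf c)=\sum_{B}\min\Big\{h_B,\sum_{t\in U_B}\min\{c_t,u_{it}\}\Big\},$$
where the sum runs over the selected blocks of $i$. It follows that $v_{[i]}=h_i$ and
$$V_i(\kappa(t,\xi))=\sum_{\tau<t}p_{i\tau}+\min\{\xi,p_{it}\},\qquad V_j(\mathbf K-\kappa(t,\xi))=\sum_{\tau>t}q_{j\tau}+\min\{K_t-\xi,q_{jt}\}.$$
By (6),
$$v_{[i,j,t]}=\sum_{\tau\le t}p_{i\tau}+\sum_{\tau\ge t}q_{j\tau}-e_{ijt}.$$
Substituting into (7) gives (8).

*Decomposition.* The quantities $\varphi$, $\mathbf p$, $\mathbf q$ and $\mathbf h$ are additive over the components of the conflict graph. For $e_{ijt}$, put $r=K_t-st_{ijt}\ge0$. Additivity is immediate unless $p_{it}$ and $q_{jt}$ are both positive and come from different components. In that case (9) fails, so $r=0$ or $p_{it}+q_{jt}\le r$. Either way,
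$$[p_{it}+q_{jt}-r]^+=[p_{it}-r]^++[q_{jt}-r]^+.$$
Thus (8) is the sum of the inequalities of the components. Their left-hand sides are linearly independent, so (8) does not define a facet if there are two or more components.

*Connected case.* Let $\psi$ be constant on each $F_\sigma$. The face $F_{[i]}$ is a product over the items. Its factor for item $i$ is given by
$$\mathbf 0\le\mathbf x_i\le\mathbf u_i,\qquad\mathbf s_i\ge0,\qquad\mathbf b_i\ge0,$$
together with $m_B=h_B$ for the selected blocks of $i$. These equations read $x_{it}=u_{it}$ or $b_{il}=0$.

All the other inequalities can be made strict at once. Take the remaining $x_{it}$ slightly below $u_{it}$, which gives $s_{il}>0$ for a selected demand block, and take the remaining inventories large. So the equations $m_B=h_B$ describe the affine hull of the factor. As this holds for every $i$, we have $\psi=\sum_{B\in\mathcal B}\mu_Bm_B$ for some numbers $\mu_B$.

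Let the setup $(i,j,t)$ create an edge between $B$ and $B'$. In sequence $[i,j,t]$, put $x_{i\tau}=p_{i\tau}$ for $\tau<t$ and $x_{j\tau}=q_{j\tau}$ for $\tau>t$. Choose
$$x_{it}+x_{jt}=K_t-st_{ijt},\qquad0\le x_{it}\le p_{it},\qquad0\le x_{jt}\le q_{jt}.$$
Let all other production be zero, and let the inventories be minimal. By (9), $(x_{it},x_{jt})$ ranges over a segment of positive length.

At these points, production in each selected block is at most its level, so the function of the block equals that production. The points therefore lie in $F_{[i,j,t]}$. Along the segment, $\psi$ is a constant plus $\mu_Bx_{it}+\mu_{B'}x_{jt}$, which forces $\mu_B=\mu_{B'}$. By connectivity all $\mu_B$ are equal, and Proposition 3.2 applies. □

*Proof of Proposition 3.6.* By Propositions 3.3(a) and 3.4, it suffices to derive each V-STAR inequality from B-STAR inequalities and nonnegativity.

*Step 1.* We replace $\varphi_i=\alpha_ix_i-\beta_is_i$ by $\varphi_i'=\gamma_ix_i+\eta_i(x_i-s_i)$, defined as follows.

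- If $\alpha_i\le0$, take $\gamma_i=\eta_i=0$.
- If $\alpha_i>0$ and $d_i\ge u_i$, take $\gamma_i=\alpha_i$ and $\eta_i=0$.
- If $\alpha_i>0$ and $0<d_i<u_i$, take $\gamma_i=[\alpha_i-\beta_i]^+$ and $\eta_i=\min\{\alpha_i,\beta_i\}$.
- If $\alpha_i>0$ and $d_i=0$, take $\gamma_i=[\alpha_i-\beta_i]^+$ and $\eta_i=0$.

In the four cases, $\varphi_i'-\varphi_i$ equals, respectively,
$$-\alpha_ix_i+\beta_is_i,\qquad\beta_is_i,\qquad[\beta_i-\alpha_i]^+s_i,\qquad\min\{\alpha_i,\beta_i\}b_i+[\beta_i-\alpha_i]^+s_i.$$
Each is a nonnegative combination of $x_i$, $s_i$ and $b_i$. In each case, direct maximization shows that $\varphi_i$ and $\varphi_i'$ have the same value function,
$$V_i(c)=\gamma_i\min\{c,u_i\}+\eta_i\min\{c,d_i\}.\tag{A.1}$$
So the V-STAR inequality of $\varphi$ follows from that of $\varphi'$ and nonnegativity. Moreover, $\varphi'$ is a nonnegative combination of block functions.

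*Step 2.* Let $\varphi'$ be any such combination, with weights $\gamma_i$ on production blocks and $\eta_i$ on demand blocks. For $\theta\ge0$, select the production block of $i$ if $\theta<\gamma_i$, and its demand block if $\gamma_i\le\theta<\gamma_i+\eta_i$. Let $\varphi^\theta$ be the sum of the selected functions, and let $h_i(\theta)$ be the selected level of $i$, or zero if there is none. Then $\varphi'=\int_0^\infty\varphi^\theta\,d\theta$.

Fix a simple sequence $\sigma$, and let $r$ be the time it leaves for production. For each of its items with $\eta_i>0$, form a segment $[0,d_i]$ of rate $\gamma_i+\eta_i$ and a segment $[d_i,u_i]$ of rate $\gamma_i$. For its other items, form one segment $[0,u_i]$ of rate $\gamma_i$. Fill the segments in nonincreasing order of rate until the time or the segments run out, and set $s_i=[x_i-d_i]^+$ for all items.

For each $\theta$, the segments of item $i$ with rate above $\theta$ make up $[0,h_i(\theta)]$, and all such segments are filled first. At the resulting point,
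$$\varphi^\theta=\min\Big\{r,\sum_{i\text{ in }\sigma}h_i(\theta)\Big\}=v_\sigma(\varphi^\theta).$$
One point thus maximizes every $\varphi^\theta$, and so $v_\sigma(\varphi')=\int_0^\infty v_\sigma(\varphi^\theta)\,d\theta$. Only finitely many selections occur. Hence the V-STAR inequality of $\varphi'$ is a nonnegative combination of B-STAR inequalities. □

*Proof of Proposition 4.3.* Put $\xi_{ij}=Kz_{ij}-w_{ij}$ and $\zeta_{ij}=w_{ij}-st_{ij}z_{ij}$. Constraint (12a) says that these numbers are nonnegative, and their sum is $(K-st_{ij})z_{ij}$. Since $y_i=\nu_{[i]}+\sum_{j\in\mathcal I\setminus\{i\}}(z_{ij}+z_{ji})$, constraint (12b) becomes
$$m_B\le f_B(\mathbf w):=h_B\nu_{[i]}+\sum_{j\in\mathcal I\setminus\{i\}}\Big(\min\{h_Bz_{ij},\xi_{ij}\}+\min\{h_Bz_{ji},\zeta_{ji}\}\Big).$$
Summing over a selection gives its B-STAR inequality, because
$$\min\{h_iz_{ij},\xi_{ij}\}+\min\{h_jz_{ij},\zeta_{ij}\}\le z_{ij}\min\{h_i+h_j,K-st_{ij}\}=z_{ij}v_{[i,j]}.$$

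Conversely, suppose that the point does not extend. Consider the set of vectors $(\mu_B)$, indexed by all blocks, such that some $\mathbf w$ satisfying (12a) has $\mu_B\le f_B(\mathbf w)$ for all $B$. This set is nonempty, closed, convex and closed downwards, and it does not contain $(m_B)$. Hence there are weights $\omega_B\ge0$ with
$$\sum_B\omega_Bm_B>\sum_B\omega_Bf_B(\mathbf w)\quad\text{for all }\mathbf w\text{ satisfying (12a)}.$$

Let $\varphi'=\sum_B\omega_Bm_B$. For each arc, choose $\xi_{ij}$ to be $z_{ij}$ times a maximizer in (6) for $\varphi'$. By (A.1), the right-hand side above then equals $\sum_\sigma v_\sigma(\varphi')\nu_\sigma$. So the V-STAR inequality of $\varphi'$ is violated. By Step 2 of the preceding proof, some B-STAR inequality is violated too. □

*Proof of Proposition 5.2.* Pokutta and Van Vyve (2013) showed that there are knapsack polytopes
$$P_n=conv\Big\{\mathbf r\in\{0,1\}^n:\sum_{k=1}^na_kr_k\le a_0\Big\},$$
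with positive data and arbitrarily large $n$, whose extension complexity is $2^{\Omega(\sqrt n)}$. Take $T=2n$, $K_{2k}=a_k$, $K_{2k-1}=1$, $u_{it}=K_t$ and $st_{ijt}=K_t/2$. Let $d_{1T}=a_0$ be the only nonzero demand.

Let $H$ be the subspace on which $z_{0j1}=0$ for $j\ge3$ and every setup variable involving an item $j\ge3$ is zero. Put $\mathcal X'=\mathcal X\cap H$. We claim that $Q\cap H=conv(\mathcal X')$.

Take an inequality that is valid for $\mathcal X'$. Its function $\varphi$ is admissible. For each $j\ge3$, adjust the coefficient of $z_{0j1}$ so that the inequality is valid on sequence $[j]$ and tight somewhere on it. Every solution not yet covered uses a setup involving an item $j\ge3$. Adding a large multiple of these setup variables to the right-hand side therefore makes the inequality valid for $\mathcal X$. The new inequality holds on $Q$ and agrees with the original one on $H$. This proves $Q\cap H\subseteq conv(\mathcal X')$, and the reverse inclusion is clear.

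Now consider the face of $conv(\mathcal X')$ given by $s_{1T}=0$ and, for all even $t$, by $x_{1t}=K_ty_{1t}$ and $z_{12t}=z_{21t}=0$. Each solution in this face satisfies $\sum_ka_ky_{1,2k}\le a_0$. Conversely, every binary vector satisfying this inequality occurs: change between items 1 and 2 in odd periods as needed, and produce nothing in those periods.

The face therefore projects onto $P_n$. Intersecting with an affine subspace and projecting do not increase extension complexity, so the bound follows. □
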